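\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\ARE}{\mathrm{ARE}}

\title{\textbf{The limits of bounded-influence estimation by proper scoring rules in the polytomous logistic regression model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Polytomous Logistic Regression Model (PLRM) with $k\geq2$ predictors, minimum R\'enyi Pseudodistance (RP) estimators have an unbounded influence function. This paper determines when another divergence can do better. We consider all twice continuously differentiable proper scoring rules that are applied without covariate weights and have a well-defined sandwich covariance. If the slope vectors of the categories are distinct, every rule that treats the categories symmetrically has an influence function that grows at least linearly along some sequence of leverage points. Without symmetry, and for almost every parameter, bounded influence is attainable if and only if one slope vector lies in the interior of the convex hull of the others. In that case an explicit modification of the RP criterion attains it, with efficiency arbitrarily close to one for normal predictors. For Student predictors with finite variance and almost every parameter, the efficiency of all bounded-influence rules, for their least favourable linear combination of coefficients, is bounded away from one.
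\end{abstract}

\section{Introduction}

The polytomous logistic regression model (PLRM) relates an unordered categorical response to a vector of $k$ predictors. Its Maximum Likelihood Estimator (MLE) is efficient, but the influence of one observation on it grows linearly with the size of the predictors. A common remedy is to replace the logarithmic loss by the loss associated with another divergence. The resulting estimators are affine equivariant, are Fisher consistent for every nondegenerate design, and need no estimate of the location or scatter of the predictors.

Castilla et al.\ (2018) followed this route with the Density Power Divergence (DPD), and stated that the influence function is bounded at leverage points. Miron et al.\ (2022) showed that the existing robust estimators do not protect against outlying covariates, and gave bounded-influence alternatives defined by estimating equations. Castilla (2024) introduced the minimum R\'enyi Pseudodistance (RP) estimators for the PLRM and, adapting their argument, proved that the influence function is again unbounded when $k\geq2$. For a binary response, the same defect of the estimator of Bianco and Yohai (1996) led Croux and Haesbroeck (2003) to add covariate weights. Hayashi and Eguchi (2025) obtain boundedness along the linear predictor in binary models, and mention general scoring rules and multicategory responses as directions for further work.

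These negative results concern either a particular divergence or a binary response. They leave open whether a better divergence exists for the PLRM. The logarithmic, DPD and RP losses are all proper scoring rules (Gneiting and Raftery, 2007), and such rules readily give bounded influence in location and scale models (Dawid et al., 2016). In this article we settle the question for the whole class of smooth proper scoring rules, at almost every parameter. The answer depends on the convex hull of the slope vectors. If $k\geq2$ and the slopes are distinct vertices of their hull, no rule improves on the linear growth of the MLE. If one slope is interior, the influence function can be made to decay exponentially, but for distinct slopes this requires treating the categories asymmetrically.

Section \ref{sec:model} sets out the model and the class of estimators. Section \ref{sec:lower} gives the lower bound and its consequence for Wald-type tests. Section \ref{sec:construction} constructs the bounded-influence rules, and Section \ref{sec:efficiency} shows that heavy-tailed designs limit their efficiency. Section \ref{sec:FR} discusses the scope of the results. The proofs are in Appendix \ref{app:proofs}.

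\section{Model formulation \label{sec:model}}

Let the response $Y$ take values in $J=\{1,\dots,d+1\}$, $d\geq1$. For a vector of predictors $x\in\R^k$, write $z=(1,x^T)^T$. Under the PLRM, category $j$ has probability
\begin{align*}
\pi_j(x)=\frac{p_j(x)}{\sum_{l\in J}p_l(x)},\qquad p_j(x)=e^{\eta_j},\qquad \eta_j=a_j+b_j^Tx,
\end{align*}
with $a_{d+1}=0$ and $b_{d+1}=0$. The parameter is $\beta=(a_1,b_1^T,\dots,a_d,b_d^T)^T$, and we call $b_1,\dots,b_{d+1}\in\R^k$ the \emph{slopes}. We write $\pi(x)$, or $\pi(x,\beta)$, for the probability vector. The map from $\eta=(\eta_1,\dots,\eta_d)^T$ to $\pi$ is a diffeomorphism of $\R^d$ onto the open simplex.

Following Castilla (2024), a superscript $*$ deletes the last entry of a vector, and $\Delta(u)=\mathrm{diag}(u)-uu^T$. The unit vectors of $\R^{d+1}$ are $e_j$. Throughout, the random predictor $X$ has a finite second moment and is not concentrated on a hyperplane. A fixed design is covered by taking its empirical distribution.

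\begin{definition}
The slopes are in \emph{convex position} if they are distinct and each is a vertex of their convex hull. The parameter $\beta$ is \emph{generic} if any $k+1$ or fewer slopes are affinely independent and the sums $b_j+b_l$, $j<l$, are distinct.
\end{definition}

Lebesgue-almost every $\beta$ is generic.

\subsection{Minimum scoring rule estimators}

\begin{definition}
A \emph{proper scoring rule} is a real function $S(\pi,j)$, twice continuously differentiable in $\pi$ on the open simplex, such that
\begin{align}\label{eq:proper}
\sum_{j\in J}\pi_jS(\pi,j)\leq\sum_{j\in J}\pi_jS(\pi',j)\qquad\text{for all }\pi,\pi'.
\end{align}
It is \emph{strictly proper} if equality forces $\pi'=\pi$. It is \emph{symmetric} if it is unchanged when the same permutation of the categories is applied to $\pi$ and to $j$. The associated estimator minimizes $\sum_{i=1}^nS(\pi(x_i,\beta),y_i)$ over $\beta$.
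\end{definition}

The minimum RP estimator with tuning parameter $\alpha>0$ corresponds to
\begin{align*}
S_\alpha(\pi,j)=\frac{1-q_j^{\alpha/(1+\alpha)}}{\alpha},\qquad q_j=\frac{\pi_j^{1+\alpha}}{\sum_l\pi_l^{1+\alpha}},
\end{align*}
and the MLE corresponds to $S_0(\pi,j)=-\log\pi_j$. These rules are symmetric and strictly proper, as is the DPD rule $\sum_l\pi_l^{1+\lambda}-(1+1/\lambda)\pi_j^\lambda$, $\lambda>0$.

Let $g(x,j)\in\R^d$ be the gradient of $S(\pi,j)$ with respect to $\eta$, evaluated at $\pi(x)$. The estimating function is $\Psi(x,j)=g(x,j)\otimes z$. By (\ref{eq:proper}),
\begin{align}\label{eq:unbiased}
\sum_{j\in J}\pi_j\frac{\partial S(\pi,j)}{\partial\eta}=0.
\end{align}
Differentiating this identity shows that the matrix
\begin{align}\label{eq:M}
M(x)=\sum_{j\in J}\pi_j\,g(x,j)(\pi^*-e_j^*)^T=\sum_{j\in J}\pi_j\frac{\partial^2S(\pi,j)}{\partial\eta\,\partial\eta^T},\qquad\pi=\pi(x),
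\end{align}
is symmetric. For $S_\alpha$, $\alpha\geq0$, direct differentiation gives
\begin{align}\label{eq:RP}
g_\alpha(x,j)=q_j^{\alpha/(1+\alpha)}(q^*-e_j^*),\qquad M_\alpha(x)=\Big(\sum_l\pi_l^{1+\alpha}\Big)^{1/(1+\alpha)}\Delta(q^*).
\end{align}
In particular, the MLE has $\Psi_0(x,j)=(\pi^*-e_j^*)\otimes z$.

\subsection{Influence function and asymptotic relative efficiency}

With expectations taken over $(X,Y)$ under the model, put
\begin{align*}
\Omega=\E[\Psi\Psi^T],\qquad\Phi=\E[\Psi\Psi_0^T]=\E[M(X)\otimes zz^T].
\end{align*}
We call $S$ \emph{regular} at $\beta$ if $\Omega$ is finite and $\Phi$ is nonsingular. This holds whenever $g$ is bounded and $M(x)$ is positive definite for all $x$, and hence for every $S_\alpha$. For a regular rule, the influence function and the asymptotic covariance are
\begin{align}\label{eq:IF}
\IF(x,j)=-\Phi^{-1}\Psi(x,j),\qquad V=\Phi^{-1}\Omega\Phi^{-1}.
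\end{align}
These are the usual expressions for M-estimators (Hampel et al., 1986; Dawid et al., 2016), and we take them as definitions. The rule is \emph{B-robust} at $\beta$ if it is regular and $\IF$ is bounded on $\R^k\times J$. Its asymptotic relative efficiency, for the least favourable linear combination of coefficients, is
\begin{align*}
\ARE(S)=\min_{c\neq0}\frac{c^TV_0c}{c^TVc},
\end{align*}
where $V_0=\Phi_0^{-1}$ is the covariance of the MLE.

If $k=1$ and the slopes are distinct, $S_\alpha$ is B-robust for every $\alpha>0$. Indeed, $q$ converges exponentially fast to a unit vector as $x\to\pm\infty$, so one of the two factors of $g_\alpha$ in (\ref{eq:RP}) is exponentially small. We therefore concentrate on $k\geq2$.

\subsection{A motivating example \label{sec:example}}

If the slopes do not span $\R^k$, then $x$ can go to infinity while $\pi(x)$ stays fixed, and unbounded influence is immediate. This is the situation for a binary response with $k\geq2$. With more categories, there need not be such a direction.

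\begin{example}\label{ex:triangle}
The simulation study of Castilla (2024) uses $k=2$ and the three slopes $(-0.9,0.1)^T$, $(-1.2,0.8)^T$ and $(0,0)^T$. They form a triangle, so $x\mapsto\pi(x)$ is a diffeomorphism of the plane onto the open simplex. Every leverage point can be recognized from $\pi(x)$ alone.
\end{example}

Whenever the slopes span $\R^k$, the product $P(x)=\prod_l\pi_l(x)$ is at most $Ce^{-\rho\|x\|}$ for some $C,\rho>0$. Using weights that depend on the fitted probabilities, in the spirit of Carroll and Pederson (1993), we obtain the unbiased estimating function
\begin{align}\label{eq:weighted}
\frac{P(x)}{P(x)+\delta}\,\Psi_0(x,j),\qquad\delta>0.
\end{align}
It treats the categories symmetrically and has a bounded influence function. By dominated convergence, its covariance tends to $V_0$ as $\delta\to0$, for every design. One might expect some divergence to behave in the same way. The next section shows that none does.

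\section{A lower bound for the influence function \label{sec:lower}}

The lower bound comes from a rigidity property: a proper scoring rule that becomes flat at distant leverage points must be flat everywhere.

\begin{theorem}\label{th:lower}
Let $k\geq2$, let the slopes be distinct, and let $S$ be a proper scoring rule. Suppose that
\begin{enumerate}
\item[(a)] the slopes are in convex position, or
\item[(b)] $S$ is symmetric.
\end{enumerate}
If $\nabla_xS(\pi(x),j)\to0$ as $\|x\|\to\infty$ for every $j$, then each $S(\cdot,j)$ is constant on the whole open simplex. Consequently, if $S$ is regular at $\beta$, then
\begin{align}\label{eq:linear}
\limsup_{\|x\|\to\infty}\ \max_{j\in J}\frac{\|\IF(x,j)\|}{\|x\|}>0.
\end{align}
\end{theorem}

The order in (\ref{eq:linear}) is exact, since (\ref{eq:RP}) gives $\|\IF(x,j)\|=O(\|x\|)$ for the MLE and for all minimum RP estimators. The theorem concerns a single parameter value, so it applies even to a rule chosen with knowledge of the true $\beta$ and of the design. In Example \ref{ex:triangle}, no proper scoring rule is B-robust.

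The bound carries over to tests. The Wald-type statistic for a simple null hypothesis on $\beta$ has second-order influence function $2\,\IF^TV^{-1}\IF$ (see Castilla, 2024, Section 5). For a regular rule covered by Theorem \ref{th:lower}, this grows at least quadratically along some sequence of leverage points.

\section{Bounded influence with an interior category \label{sec:construction}}

Suppose that $b_r$ lies in the interior, in $\R^k$, of the convex hull of the slopes. If $\rho>0$ is its distance to the boundary of the hull, then $\max_l(b_l-b_r)^Tx\geq\rho\|x\|$. Hence
\begin{align}\label{eq:decay}
\pi_r(x)\leq Ce^{-\rho\|x\|},
\end{align}
so category $r$ becomes rare in every direction. We use its probability to downweight leverage points, and add a term that restores (\ref{eq:proper}).

\begin{definition}
Fix $r\in J$, $\alpha\geq0$ and $\delta>0$. Put
\begin{align*}
m_j(\pi)=1+S_\alpha(\pi,j),\qquad h(\pi)=\sum_{j\in J}\pi_jm_j(\pi),\qquad\omega(\pi)=\frac{\pi_r}{\pi_r+\delta h(\pi)}.
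\end{align*}
The \emph{RP rule anchored at category $r$} is
\begin{align*}
S_{\alpha,\delta}(\pi,j)=\omega(\pi)^2\,m_j(\pi)+\frac{(1-\omega(\pi))^2}{\delta}\,\mathbf{1}\{j=r\}.
\end{align*}
\end{definition}

The entropy $\sum_j\pi_jS_{\alpha,\delta}(\pi,j)$ of this rule is $(1/h+\delta/\pi_r)^{-1}$. Combining entropies to obtain new proper losses is a known device; see Williamson and Cranko (2023) for a general calculus.

\begin{theorem}\label{th:construction}
The rule $S_{\alpha,\delta}$ is strictly proper. Let $b_r$ lie in the interior of the convex hull of the slopes, at distance $\rho$ from its boundary. Then $S_{\alpha,\delta}$ is regular at $\beta$, and
\begin{align*}
\|\IF(x,j)\|\leq C(1+\|x\|)^2e^{-\rho\|x\|}
\end{align*}
for a constant $C$ that does not depend on $(x,j)$. If, in addition,
\begin{align}\label{eq:moment}
\E\big[(1+\|X\|^2)/\pi_r(X)\big]<\infty,
\end{align}
then the asymptotic covariance of $S_{\alpha,\delta}$ converges to that of $S_\alpha$ as $\delta\to0$. In particular, $\ARE(S_{0,\delta})\to1$.
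\end{theorem}

Since $1/\pi_r(x)$ grows at most exponentially, (\ref{eq:moment}) holds for bounded and for normal predictors. The rule depends on the label $r$, but not on $\beta$ or on the design. A wrong choice of $r$ does not affect Fisher consistency.

For generic $\beta$, a slope that is not interior must be a vertex. Otherwise Carath\'eodory's theorem would express it as a convex combination of at most $k$ other slopes. Theorems \ref{th:lower} and \ref{th:construction} therefore give a characterization.

\begin{corollary}\label{cor:iff}
Let $k\geq2$ and let $\beta$ be generic. A proper scoring rule that is B-robust at $\beta$ exists if and only if some slope lies in the interior of the convex hull of the others. This requires at least $k+2$ categories, and such a rule is never symmetric.
\end{corollary}

\begin{example}\label{ex:four}
Take $k=2$ and the four slopes $(1,0)^T$, $(0,1)^T$, $(-1,-1)^T$ and $(0,0)^T$. The parameter is generic and the fourth slope is interior. All minimum RP and DPD estimators satisfy (\ref{eq:linear}), whereas the rules anchored at $r=4$ have exponentially decaying influence functions.
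\end{example}

\section{Effect of the design on efficiency \label{sec:efficiency}}

The anchored rule imposes a large penalty when category $r$ is observed far from the origin, which explains the factor $1/\pi_r$ in (\ref{eq:moment}). Some condition on the tails of the design is necessary, whichever rule is used.

\begin{theorem}\label{th:ceiling}
Let $k\geq2$ and let $\beta$ be generic. Suppose that $X$ has a finite second moment and a density $f$ such that
\begin{align}\label{eq:heavy}
\inf_{x\in\R^k}e^{\varepsilon\|x\|}f(x)>0\qquad\text{for every }\varepsilon>0.
\end{align}
Then there is a constant $\kappa=\kappa(\beta,f)<1$ such that $\ARE(S)\leq\kappa$ for every proper scoring rule $S$ that is regular at $\beta$ and satisfies $\max_j\|\IF(x,j)\|=o(\|x\|)$.
\end{theorem}

The assumptions on $X$ hold for multivariate Student distributions with more than two degrees of freedom. The constant $\kappa$ does not depend on how large the bound on the influence function is allowed to be. In Example \ref{ex:four}, B-robust scoring rules approach full efficiency under a normal design, and cannot do so under a Student design. The estimating functions (\ref{eq:weighted}) approach it under both.

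\section{Final remarks \label{sec:FR}}

With two or more predictors and distinct slopes, the unbounded influence of minimum RP estimators is shared by every regular symmetric proper scoring rule. At a generic parameter, an asymmetric rule can avoid it exactly when there is an interior category. Otherwise one must leave this class of estimators, for instance through covariate weights or estimating equations such as (\ref{eq:weighted}) or those of Miron et al.\ (2022).

Our results concern contamination that may occur anywhere in $\R^k$. They do not conflict with the good behaviour under misclassification that Castilla (2024) observes for moderate predictors. Two questions remain open. We have not characterized the existence of asymmetric B-robust rules on the null set of nongeneric parameters. Also, the proof of Theorem \ref{th:ceiling} uses compactness and gives no numerical value for $\kappa$.

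\appendix
\section{Proof of results \label{app:proofs}}

Constants $C,c>0$ may change from line to line. Put $\ell_j(x)=S(\pi(x),j)$, so that $\nabla\ell_j(x)=\sum_{l\leq d}g_l(x,j)b_l$. By (\ref{eq:unbiased}),
\begin{align}\label{eq:balance}
\sum_{j\in J}p_j(x)\nabla\ell_j(x)=0.
\end{align}
Call $S$ \emph{flat at infinity} if $\nabla\ell_j(x)\to0$ as $\|x\|\to\infty$ for every $j$. The gradients are then bounded, so $|\ell_j(x)|\leq C(1+\|x\|)$. Because $\|\Psi\|=\|g\|\,\|z\|$, a regular rule with $\max_j\|\IF(x,j)\|=o(\|x\|)$ is flat at infinity. We write
\begin{align*}
D(x,v)=\sup_{t\geq0}\max_{j\in J}\|\nabla\ell_j(x+tv)\|.
\end{align*}
A vector $w$ \emph{exposes} $b_j$ if $b_j^Tw>b_l^Tw$ for all $l\neq j$. When the slopes are distinct, every vertex of their hull is exposed by some $w$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:vertex}
Let $S$ be flat at infinity and let $w$ expose $b_j$. Then $c_j=\inf_\pi S(\pi,j)$ is finite. For every $x$, we have $\ell_j(x+tw)\to c_j$ as $t\to\infty$, and
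\begin{align}\label{eq:vertex}
0\leq\ell_j(x)-c_j\leq C\,D(x,w)\sum_{l\neq j}\frac{p_l(x)}{p_j(x)},
\end{align}
where $C$ does not depend on $x$.
\end{lemma}

\begin{proof}
By (\ref{eq:balance}),
\begin{align*}
\frac{d}{dt}\ell_j(x+tw)=-\sum_{l\neq j}\frac{p_l(x)}{p_j(x)}\,e^{-t(b_j-b_l)^Tw}\,w^T\nabla\ell_l(x+tw).
\end{align*}
The right side is integrable on $[0,\infty)$. Hence $\ell_j(x+tw)$ has a finite limit $c(x)$, and $|\ell_j(x)-c(x)|$ obeys the upper bound in (\ref{eq:vertex}).

Now take $\pi=\pi(x+tw)$ in (\ref{eq:proper}) and let $t\to\infty$. For $l\neq j$, the probability $\pi_l$ decays exponentially while $\ell_l$ grows at most linearly. Thus $c(x)\leq S(\pi',j)$ for every $\pi'$. Since $c(x)$ is a limit of values of $S(\cdot,j)$, it equals $c_j$.
\end{proof}

In the next two lemmas, $S$ is nonnegative and flat at infinity. A set $A\subseteq J$ is called \emph{free} if there are probability vectors $\pi^{(t)}$, $t\geq0$, in the open simplex and constants $C,c>0$ such that
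\begin{align}\label{eq:free}
S(\pi^{(t)},j)\leq Ce^{-ct}\quad(j\in A),\qquad S(\pi^{(t)},j)\leq C(1+t)\quad(j\in J).
\end{align}
Subsets of free sets are free. A \emph{cut} is a set of the form $A(v,\lambda)=\{j:b_j^Tv\geq\lambda\}$ with $v\neq0$ and $\lambda\in\R$. Given $(v,\lambda)$, put
\begin{align*}
F_x(t)=e^{-\lambda t}\sum_{j\in A(v,\lambda)}p_j(x+tv)\,\ell_j(x+tv).
\end{align*}

\begin{lemma}\label{lem:cut}
Let $A=A(v,\lambda)$.
\begin{enumerate}
\item[(i)] If $A$ is free, then $F_x(t)\to0$ as $t\to\infty$ for every $x$.
\item[(ii)] If $F_x(t)\to0$, then $\sum_{j\in A}p_j(x)\ell_j(x)\leq C\,D(x,v)\sum_{l\notin A}p_l(x)$, where $C$ does not depend on $x$.
\item[(iii)] If $F_x(t)\to0$ for some $x$, then $A$ is free.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By nonnegativity and (\ref{eq:proper}), for any $N>0$,
\begin{align*}
0\leq F_x(t)\leq e^{-\lambda t}\sum_{j\in J}p_j(x+tv)\ell_j(x+tv)\leq\sum_{j\in J}p_j(x)\,e^{(b_j^Tv-\lambda)t}\,S(\pi^{(Nt)},j).
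\end{align*}
Choose $N$ with $cN>\max_jb_j^Tv-\lambda$. The terms with $j\in A$ tend to zero by the first bound in (\ref{eq:free}). The others tend to zero by the second bound, since their exponents are negative.

(ii) Differentiating and using (\ref{eq:balance}), we obtain
\begin{align*}
F_x'(t)={}&\sum_{j\in A}(b_j^Tv-\lambda)\,p_j(x)\,e^{(b_j^Tv-\lambda)t}\,\ell_j(x+tv)\\
&-\sum_{l\notin A}p_l(x)\,e^{-(\lambda-b_l^Tv)t}\,v^T\nabla\ell_l(x+tv).
\end{align*}
The first sum is nonnegative. Integration over $[0,\infty)$ gives
\begin{align*}
F_x(0)\leq\|v\|\,D(x,v)\sum_{l\notin A}\frac{p_l(x)}{\lambda-b_l^Tv}.
\end{align*}

(iii) For $s\geq0$ we have $F_{x+sv}(t)=e^{\lambda s}F_x(s+t)\to0$, so (ii) applies at $x+sv$. For $j\in A$ and $l\notin A$, the ratio $p_l(x+sv)/p_j(x+sv)$ decays exponentially in $s$. Hence $\ell_j(x+sv)\leq Ce^{-cs}$ for $j\in A$. All the $\ell_j$ grow at most linearly, so $\pi^{(s)}=\pi(x+sv)$ satisfies (\ref{eq:free}).
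\end{proof}

So far only the boundedness of the gradients has been used. Their decay enters in the next lemma.

\begin{lemma}\label{lem:tilt}
Given $v\neq0$ and $\lambda$, put $U=\{j:b_j^Tv>\lambda\}$ and $T=\{j:b_j^Tv=\lambda\}$. For any $w\in\R^k$ and $\mu\in\R$, the set
\begin{align*}
A'=U\cup\{j\in T:b_j^Tw\geq\mu\}
\end{align*}
is a cut. If $A'$ is free, then for every $x$,
\begin{align*}
e^{-\lambda s}\sum_{j\in A'}p_j(x+sv)\,\ell_j(x+sv)\to0\qquad\text{as }s\to\infty.
\end{align*}
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, the vector $v'=v+\varepsilon w$ satisfies $v^Tv'>0$ and $A'=A(v',\lambda+\varepsilon\mu)$. Suppose that $A'$ is free. Apply parts (i) and (ii) of Lemma \ref{lem:cut} to this cut at the point $x+sv$. Since $b_l^Tv\leq\lambda$ for $l\notin A'$, we get
\begin{align*}
\sum_{j\in A'}p_j(x+sv)\,\ell_j(x+sv)\leq C\,D(x+sv,v')\,e^{\lambda s}\sum_{l\notin A'}p_l(x).
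\end{align*}
For $t\geq0$ we have $\|x+sv+tv'\|\geq s\|v\|-\|x\|$. Therefore $D(x+sv,v')\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $S$ be flat at infinity. Under (a), Lemma \ref{lem:vertex} shows that every $c_j=\inf_\pi S(\pi,j)$ is finite. Under (b), it shows this for one $j$, and all the $c_j$ are equal by symmetry. Replacing $S(\pi,j)$ by $S(\pi,j)-c_j$ preserves all the hypotheses. We may thus assume that $S\geq0$ and that every $c_j$ is zero.

If $w$ exposes $b_j$, the cut $A(w,b_j^Tw)=\{j\}$ has $F_x(t)=p_j(x)\ell_j(x+tw)\to0$. So $\{j\}$ is free, by Lemma \ref{lem:cut}(iii). We show in each case that the whole set $J$ is free.

\medskip\noindent\emph{Case (a).} We prove by induction on $|A|$ that every nonempty cut $A$ is free. This suffices, since $J$ is a cut. For each $j$, fix a vector $w_j$ that exposes $b_j$. All singletons are free, so let $|A|\geq2$.

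We first write $A=A(v,\lambda)$ with at least two slopes at the level $\lambda$. The set of vectors $v_0$ such that $b_j^Tv_0>b_l^Tv_0$ for all $j\in A$ and $l\notin A$ is open and nonempty. Since $k\geq2$, it contains a $v_0$ that is not a multiple of any $w_j$. Let $j$ minimize $b_j^Tv_0$ over $A$. For large $t$, the vector $v_0+tw_j$ exposes $b_j$. Hence there is a first $t_0\geq0$ at which
\begin{align*}
b_j^T(v_0+t_0w_j)=b_i^T(v_0+t_0w_j)\quad\text{for some }i\in A\setminus\{j\}.
\end{align*}
Put $v=v_0+t_0w_j\neq0$ and $\lambda=b_j^Tv$. By the choice of $t_0$, every $l\in A$ has $b_l^Tv\geq\lambda$. For $l\notin A$, both $(b_j-b_l)^Tv_0$ and $(b_j-b_l)^Tw_j$ are positive, so $b_l^Tv<\lambda$. Thus $A=A(v,\lambda)$, and the set $T$ of Lemma \ref{lem:tilt} has at least two elements.

Choose $w$ so that the numbers $b_l^Tw$ are distinct. Let $j_-$ and $j_+$ minimize and maximize them over $T$, so that $j_-\neq j_+$. Lemma \ref{lem:tilt}, applied with $w$ and with $-w$, shows that $A\setminus\{j_-\}$ and $A\setminus\{j_+\}$ are cuts. They are free by the induction hypothesis, and their union is $A$. Adding the two limits given by Lemma \ref{lem:tilt} yields $F_x(s)\to0$. By Lemma \ref{lem:cut}(iii), $A$ is free.

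\medskip\noindent\emph{Case (b).} By symmetry, whether a set is free depends only on its size. Some singleton is free, so all are. Suppose that all sets of size $m$ are free, where $1\leq m\leq d$. It suffices to find a larger free set.

There is a unit vector $v$ for which the $m$-th and $(m+1)$-th largest of the numbers $b_j^Tv$ coincide. Otherwise the set of indices of the $m$ largest would be locally constant on the unit sphere, and hence constant, because the sphere is connected for $k\geq2$. But this set cannot be the same at $v$ and at $-v$. Let $\lambda$ be the common value, and let $A=A(v,\lambda)=U\cup T$ in the notation of Lemma \ref{lem:tilt}. Then $|U|\leq m-1$ and $|A|\geq m+1$.

Choose $w$ so that the numbers $b_l^Tw$ are distinct, and let $j$ maximize them over $T$. The set $U\cup\{j\}$ has at most $m$ elements, so it is free. By Lemma \ref{lem:tilt}, for every $x$, the terms of $F_x(s)$ indexed by $U\cup\{j\}$ tend to zero. In particular, $\ell_j(x+sv)\to0$.

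Take $x=-Nw$ with $N$ so large that $p_l(x)>p_j(x)$ for all $l\in T\setminus\{j\}$. These inequalities persist along the ray $x+sv$. Apply (\ref{eq:proper}) with $\pi'$ obtained from $\pi$ by exchanging the entries $j$ and $l$. By symmetry, this gives
\begin{align*}
(\pi_l-\pi_j)\{S(\pi,l)-S(\pi,j)\}\leq0.
\end{align*}
Thus $0\leq\ell_l(x+sv)\leq\ell_j(x+sv)\to0$ for all $l\in T$. The remaining terms of $F_x(s)$ are $p_l(x)\ell_l(x+sv)$ with $l\in T$, so $F_x(s)\to0$. By Lemma \ref{lem:cut}(iii), $A$ is free.

\medskip\noindent\emph{Conclusion.} Since $J$ is free, (\ref{eq:proper}) gives, for every $\pi$ in the open simplex,
\begin{align*}
0\leq\sum_{j\in J}\pi_jS(\pi,j)\leq\sum_{j\in J}\pi_jS(\pi^{(t)},j)\to0.
\end{align*}
The normalized rule is therefore identically zero, which proves the first assertion. If a regular rule violated (\ref{eq:linear}), it would be flat at infinity and hence constant in $\pi$. Then $\Phi=0$, a contradiction. \hfill$\square$

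\subsection{Proof of Theorem \ref{th:construction}}

Let $\pi^0$ be the true probability vector and write $\omega=\omega(\pi)>0$. Since $S_\alpha$ is strictly proper,
\begin{align*}
\sum_{j\in J}\pi^0_jS_{\alpha,\delta}(\pi,j)\geq\omega^2h(\pi^0)+\frac{(1-\omega)^2}{\delta}\,\pi^0_r,
\end{align*}
with equality if and only if $\pi=\pi^0$. The quadratic in $\omega$ on the right is minimized at $\omega(\pi^0)$. Hence $S_{\alpha,\delta}$ is strictly proper.

From $1-e^{-u}\leq u$ and $q_j\geq\pi_j^{1+\alpha}$ we obtain $1\leq m_j\leq1-\log\pi_j$, and so $1\leq h\leq1+\log(d+1)$. By (\ref{eq:unbiased}), $\partial h/\partial\eta=\sum_j\pi_jm_j(e_j^*-\pi^*)$. It follows that
\begin{align*}
\xi=\frac{\partial}{\partial\eta}\log\frac{\pi_r}{h}=(e_r^*-\pi^*)-\frac1h\sum_{j\in J}\pi_jm_j(e_j^*-\pi^*)
\end{align*}
is bounded. Using $\partial\omega/\partial\eta=\omega(1-\omega)\xi$ and $(1-\omega)/\delta=\omega h/\pi_r$, we find
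\begin{align}\label{eq:ganchored}
g(x,j)=\omega^2\left[g_\alpha(x,j)+2(1-\omega)\left(m_j-\frac{h}{\pi_r}\mathbf{1}\{j=r\}\right)\xi\right].
\end{align}
Substitution in (\ref{eq:M}) gives
\begin{align*}
M(x)=\omega^2\left[M_\alpha(x)+2(1-\omega)h\,\xi\xi^T\right],
\end{align*}
which is positive definite.

Next, $\omega\leq\pi_r/\delta$ and $m_j\leq C(1+\|x\|)$. Therefore (\ref{eq:ganchored}) yields $\|g(x,j)\|\leq C\delta^{-2}(1+\|x\|)\pi_r(x)$. Together with (\ref{eq:decay}), this proves regularity and the bound on the influence function.

Finally, $\omega\to1$ pointwise as $\delta\to0$, so $g\to g_\alpha$. Since $u(1-\log u)^2$ is bounded on $(0,1]$, equation (\ref{eq:ganchored}) also gives
\begin{align*}
\sum_{j\in J}\pi_j(x)\sup_{\delta>0}\|g(x,j)\|^2\leq\frac{C}{\pi_r(x)}.
\end{align*}
Under (\ref{eq:moment}), dominated convergence shows that $\Psi\to g_\alpha\otimes z$ in mean square. Hence $\Omega$, $\Phi$ and $V$ converge to the corresponding matrices of $S_\alpha$. \hfill$\square$

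\subsection{Proof of Theorem \ref{th:ceiling}}

For any regular rule, (\ref{eq:IF}) gives $\E[\IF\,\IF_0^T]=V_0$, where $\IF_0$ is the influence function of the MLE. Consequently
\begin{align}\label{eq:pythagoras}
V-V_0=\E\big[(\IF-\IF_0)(\IF-\IF_0)^T\big],
\end{align}
and $\ARE(S)\leq1$. If the theorem fails, there are regular rules $S^{(n)}$, each flat at infinity, with $\ARE(S^{(n)})\to1$. We show that, after rescaling, their gradients converge along a subsequence to a nonzero multiple of the gradients of $S_0$. We then construct a continuous linear functional that rules this out.

\medskip\noindent\emph{Step 1: identification of the limit.} In the order of symmetric matrices, $V_0\leq V^{(n)}\leq V_0/\ARE(S^{(n)})$. By (\ref{eq:pythagoras}), $\IF^{(n)}\to\IF_0$ in mean square. Multiply each rule by a positive constant so that $\|\Phi^{(n)}\|=1$; this does not change its influence function. Along a subsequence, $\Phi^{(n)}$ converges to a nonzero matrix, and therefore
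\begin{align*}
\Psi^{(n)}=-\Phi^{(n)}\IF^{(n)}\to B\Psi_0
\end{align*}
in mean square for some matrix $B\neq0$. Since $f>0$, along a further subsequence the convergence holds for Lebesgue-almost every $x$ and every $j$.

Each $\Psi^{(n)}(x,j)$ belongs to the subspace $\R^d\otimes z$, and the vectors $\Psi_0(x,j)$, $j\in J$, span it. Hence $B$ maps $\R^d\otimes z$ into itself for almost every $x$. Partition $B$ into square blocks of order $k+1$. Each block maps $(1,x^T)^T$ to a multiple of itself for almost every $x$, so it is a multiple of the identity. Thus $B=B_0\otimes I_{k+1}$ for a $d\times d$ matrix $B_0$, and $g^{(n)}(x,j)\to B_0(\pi^*-e_j^*)$.

By (\ref{eq:M}), the symmetric matrices $M^{(n)}(x)$ converge almost everywhere to
\begin{align*}
B_0\Delta(\pi^*)=\sum_{j<l}\pi_j\pi_l\,B_0u_{jl}u_{jl}^T,\qquad u_{jl}=e_j^*-e_l^*.
\end{align*}
The sums $b_j+b_l$ are distinct, so the functions $\pi_j(x)\pi_l(x)$, $j<l$, are linearly independent. Each matrix $B_0u_{jl}u_{jl}^T$ is therefore symmetric, which means that $u_{jl}$ is an eigenvector of $B_0$. The vectors $u_{j,d+1}$ show that $B_0$ is diagonal, and the others show that its diagonal entries agree. So $B_0=\theta I_d$ with $\theta\neq0$.

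For a family $\varphi=(\varphi_j)_{j\in J}$ of vector fields on $\R^k$, let
\begin{align*}
\|\varphi\|_f^2=\sum_{j\in J}\int\|\varphi_j(x)\|^2\,\pi_j(x)f(x)\,dx.
\end{align*}
With $\ell_j^{0}=-\log\pi_j(x)$, we have proved that
\begin{align}\label{eq:limit}
\|\nabla\ell^{(n)}-\theta\,\nabla\ell^{0}\|_f\to0.
\end{align}

\medskip\noindent\emph{Step 2: a continuous functional.} For $u\neq0$, put $\gamma_l(u)=\max_jb_j^Tu-b_l^Tu$ and
\begin{align*}
I_u(\varphi)=\sum_{l:\gamma_l(u)>0}\int_{\|x\|\leq1}\int_0^\infty p_l(x)\,e^{-\gamma_l(u)t}\,u^T\varphi_l(x+tu)\,dt\,dx.
\end{align*}
Fix $l$ with $\gamma=\gamma_l(u)>0$. For $\|x\|\leq1$ and $t\geq0$ we have $\pi_l(x+tu)\geq ce^{-\gamma t}$, and (\ref{eq:heavy}) gives $f(x+tu)\geq ce^{-\gamma t/2}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_{\|x\|\leq1}\|\varphi_l(x+tu)\|\,dx\leq Ce^{3\gamma t/4}\|\varphi\|_f.
\end{align*}
Hence $|I_u(\varphi)|\leq C\|\varphi\|_f$.

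Let $T$ consist of the indices of the two endpoints of an edge of the convex hull of the slopes. No three slopes are collinear, so there is a $v\neq0$ with $\{j:\gamma_j(v)=0\}=T$. (When $d=1$, this uses $k\geq2$.) For $j\in T$, let $w_j$ expose $b_j$. Define the continuous linear functional
\begin{align*}
\Lambda=\sum_{j\in T}I_{w_j}-I_v.
\end{align*}
By (\ref{eq:balance}), every proper scoring rule satisfies
\begin{align*}
\frac{d}{dt}\sum_{j:\gamma_j(u)=0}p_j(x)\,\ell_j(x+tu)=-\sum_{l:\gamma_l(u)>0}p_l(x)\,e^{-\gamma_l(u)t}\,u^T\nabla\ell_l(x+tu).
\end{align*}
Suppose that the gradients are bounded, and integrate this identity for $u=v$ and for $u=w_j$, $j\in T$. The values at $t=0$ cancel, leaving
\begin{align}\label{eq:Lambda}
\Lambda(\nabla\ell)=\int_{\|x\|\leq1}\ \lim_{t\to\infty}\sum_{j\in T}p_j(x)\big\{\ell_j(x+tv)-\ell_j(x+tw_j)\big\}\,dx.
\end{align}

\medskip\noindent\emph{Step 3: the contradiction.} Let $S$ be flat at infinity and let $j\in T$. By Lemma \ref{lem:vertex}, $\ell_j(x+tw_j)\to c_j$. The vector $v$ is orthogonal to the edge and $w_j$ is not, so they are linearly independent. Hence $D(x+tv,w_j)\to0$ as $t\to\infty$. The ratios $p_l(x+tv)/p_j(x+tv)$ remain bounded, so (\ref{eq:vertex}) shows that $\ell_j(x+tv)\to c_j$ as well. By (\ref{eq:Lambda}), $\Lambda(\nabla\ell^{(n)})=0$ for every $n$.

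For the logarithmic rule, whose gradients are bounded, (\ref{eq:Lambda}) gives instead
\begin{align*}
\Lambda(\nabla\ell^{0})=\int_{\|x\|\leq1}\sum_{j\in T}p_j(x)\log\frac{\sum_{l\in T}p_l(x)}{p_j(x)}\,dx>0.
\end{align*}
Since $\Lambda$ is continuous and $\theta\neq0$, this contradicts (\ref{eq:limit}). \hfill$\square$

\end{document}
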